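\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\LF}{L^2_{\mathcal{F}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Necessary and Sufficient Condition for the Unique Solvability of Linear Delayed Forward and Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear delayed forward-backward stochastic differential equations (D-FBSDEs) with constant coefficients, one Brownian motion and an information delay $h>0$. Ma, Xu and Zhang solved them assuming that certain Riccati equations have a solution with $I-\bar CP(t)$ invertible. With no assumption on the coefficient matrices, we give a necessary and sufficient condition for a prescribed initial value to have exactly one square integrable solution, and we give that solution explicitly. The condition comes from finitely many steps of deterministic linear equations. If the Riccati equations have a bounded solution on $[h,T]$ and $\det(I-\bar CP)$ has only simple zeros, none at $h$, the condition reduces to a finite linear system and the bound $\lambda\le 1/2$ on an explicit exponent at each zero after time $h$. The result covers ill-posed equations: an open set of scalar D-FBSDEs is uniquely solvable for every initial value, yet has no solution once a certain bounded forcing term is added.
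\end{abstract}

\section{Introduction}

Forward and backward stochastic differential equations (FBSDEs) are the optimality systems of stochastic control \cite{Bismut}. For a convex linear quadratic (LQ) problem, the optimal controls correspond one to one to the solutions of a linear FBSDE. It is therefore natural to ask exactly when such an equation has one and only one solution.

Without delay, the main tools are the four-step scheme \cite{MPY}, monotonicity \cite{PengWu} and decoupling fields \cite{MWZZ}. Linear equations were studied in \cite{Yong99} through controllability and Riccati equations. For LQ problems, \cite{WSY} obtained feedback laws in cases where the Riccati equation has no regular solution.

With delay, \cite{ChenWu} derived a maximum principle. The LQ problem with input delay was solved by delayed Riccati equations in \cite{ZhangXu}, two input channels were treated in \cite{WZX}, and closed-loop solvability with more general delays was studied in \cite{MWZ}. In discrete time, \cite{XWZ} solved delayed forward-backward equations through Riccati-like equations, and \cite{Ni} characterized the solvability of the delayed LQ problem at a fixed initial pair. The closest work is that of Ma, Xu and Zhang \cite{MXZ} on the general system \eqref{FBSDE} below. Their Theorem 3.1 states that it is uniquely solvable if a system of Riccati equations has a solution with $I-\bar CP(t)$ invertible, and gives the solution for $t\ge h$. That theorem does not apply if the Riccati solution blows up or if $I-\bar CP(t)$ is singular at even one time.

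In this paper the hypothesis is removed.
\begin{itemize}
\item Theorem \ref{main} characterizes unique solvability at a given initial value, for arbitrary constant matrices and every $h,T>0$. It gives the solution on all of $[0,T]$, and shows that a unique solution always has feedback form after time $h$, with possibly unbounded gains.
\item Theorem \ref{riccati}(a) turns this criterion into a finite test when the Riccati solution is bounded on $[h,T]$ and the zeros of $\det(I-\bar CP)$ are simple and different from $h$.
\item Theorem \ref{riccati}(b) is a converse to \cite{MXZ}. Under a generic nondegeneracy condition, unique solvability at a single $x_0\neq0$ forces the Riccati solution to exist on $(h,T]$, unless it first meets a zero that is not simple.
\end{itemize}
Unique solvability is strictly weaker than well-posedness, and Example \ref{ex2} shows that they differ on an open set of coefficients. So no criterion for well-posedness can decide the question treated here.

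We borrow three devices. The method of steps is classical for delay equations. Martingale representation kernels are used as in the theory of backward stochastic Volterra equations \cite{Yong08}. The analysis at a singular time is a perturbation of the Hardy operator, as for cordial Volterra equations \cite{Vainikko}. The new ingredient is a recursion that carries, along with the decoupling matrices, a quadratic form with values in $[0,\infty]$. This form records exactly which noise terms can be continued with finite energy.

Section 2 formulates the problem and Section 3 proves the main theorem. Section 4 treats the Riccati equations, Section 5 gives an application, and Section 6 concludes. Two technical arguments are placed in the Appendices.

Notation: $'$ is the transpose and $c$ is a finite constant. $w$ is a one-dimensional Brownian motion with augmented filtration $\{\cF_t\}$, and $\cF_t=\cF_0$ for $t<0$. $\LF$ is the space of progressively measurable $f$ with $E\int_0^T|f|^2dt<\infty$. Identities between processes hold for almost every $(t,\omega)$. We write
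\[
\hat f(t)=E[f(t)|\cF_{t-h}],\qquad \bar s=\min(s+h,T).
\]

\section{Problem Formulation}

Let $h,T>0$ and $x_0\in\R^n$. The D-FBSDEs of \cite{MXZ} are
\begin{equation}\label{FBSDE}
\begin{aligned}
dx&=(Ax+B\hat p+C\hat q)dt+(\bar Ax+\bar B\hat p+\bar C\hat q)dw,& x(0)&=x_0,\\
dp&=-(Dp+\bar Dq+Qx)dt+q\,dw,& p(T)&=Hx(T),
\end{aligned}
\end{equation}
with constant real $n\times n$ matrices. To include LQ problems with a singular control weight, we treat the larger class
\begin{equation}\label{gen}
\begin{aligned}
dx&=(Ax+Fu)dt+(\bar Ax+\bar Fu)dw,& x(0)&=x_0,\\
dp&=-(Dp+\bar Dq+Qx)dt+q\,dw,& p(T)&=Hx(T),\\
0&=G_0u+G_1\hat p+G_2\hat q,& u&=\hat u,
\end{aligned}
\end{equation}
where $u$ takes values in $\R^m$ and $F,\bar F,G_0,G_1,G_2$ are arbitrary constant matrices of suitable sizes. System \eqref{FBSDE} is the case $F=[B\ C]$, $\bar F=[\bar B\ \bar C]$ with the constraint $u=(\hat p,\hat q)$.

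A solution is a process $y=(x,p,q,u)\in\LF$, with $x$ and $p$ continuous, that satisfies \eqref{gen}. The system is \emph{uniquely solvable at $x_0$} if it has exactly one solution. Well-posedness would also require solvability after any square integrable forcing terms are added. Our problem is to decide unique solvability for all data and to find the solution.

\section{The Method of Steps with Extended Quadratic Forms}

We first convert \eqref{gen} into a family of deterministic equations. Next we define a backward recursion and prove an energy identity for it. We then use the identity both to construct solutions and to show that there are no others.

By martingale representation, each $f\in\LF$ has a unique \emph{kernel} $f^s(t)$, $0<s<t<T$, square integrable in $(s,t,\omega)$ and progressively measurable in $(s,\omega)$, such that
\[
f(t)=Ef(t)+\int_0^tf^s(t)\,dw(s).
\]
Conversely, any such kernel and any mean in $L^2(0,T)$ define an element of $\LF$. The process $\hat f$ has mean $Ef$ and kernel $1_{\{t>s+h\}}f^s(t)$.

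For square integrable deterministic $v=(X,Y,Z,U)$, with $X,Y$ absolutely continuous, put $W_v=\bar AX+\bar FU$ and consider
\begin{gather}
\dot X=AX+FU,\qquad -\dot Y=DY+\bar DZ+QX,\qquad Y(T)=HX(T),\label{ode}\\
G_0U+G_1Y+G_2Z=0.\label{con}
\end{gather}
Given $z,\kappa\in\LF$, we say that $y$ is \emph{driven by} $(x_0,z,\kappa)$ if it satisfies \eqref{gen} with the coefficients of $dw$ replaced by $z$ and $\kappa$. This relation is linear. Solutions are the case $z=\bar Ax+\bar Fu$, $\kappa=q$.

\begin{lemma}\label{kernel}
A process $y\in\LF$ has a version driven by $(x_0,z,\kappa)$ if and only if
\begin{itemize}
\item[(a)] $Ey$ satisfies \eqref{ode}--\eqref{con} on $[0,T]$ with $X(0)=x_0$;
\item[(b)] for a.e.\ $(s,\omega)$, $y^s$ satisfies \eqref{ode} on $[s,T]$ with $X(s)=z(s)$ and $Y(s)=\kappa(s)$, has $U=0$ on $(s,\bar s)$, and satisfies \eqref{con} on $(\bar s,T)$.
\end{itemize}
\end{lemma}

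\begin{proof}
By the stochastic Fubini theorem, $x_0+\int_0^t(Ax+Fu)dr+\int_0^tz\,dw$ has mean $x_0+\int_0^t(AEx+FEu)dr$ and kernel $z(s)+\int_s^t(Ax^s+Fu^s)dr$. The equation for $p$ is treated in the same way, since $p(0)$ is deterministic. At $t=T$ these formulas give the mean and the integrand of $p(T)-Hx(T)$. The last line of \eqref{gen} is converted by the formula for the kernel of $\hat f$. Equating means and kernels gives (a) and (b), and conversely.
\end{proof}

An \emph{extended form} is a map $\phi:\R^n\to[0,\infty]$ that is a nonnegative quadratic form on a subspace $\dom\phi$ and is $+\infty$ elsewhere. Countable sums and integrals of extended forms are extended forms. Each $\phi$ is an increasing limit of finite forms $\zeta'M_j\zeta$, and we put $\langle\phi,\Sigma\rangle=\lim_j\tr(M_j\Sigma)$ for $\Sigma\ge0$. By monotone convergence, $E\phi(\zeta)=\langle\phi,E\zeta\zeta'\rangle$, the pairing commutes with nonnegative sums and integrals, and
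\begin{equation}\label{iso}
E\phi(f(t))=\phi(Ef(t))+E\int_0^t\phi(f^s(t))\,ds.
\end{equation}
In particular, conditioning $f(t)$ on any $\cF_b$ does not increase $E\phi(f(t))$. For a measurable family $(\phi_t)$ of extended forms, define
\[
L(r)=1_{[0,h)}(r)\bar Ae^{Ar},\qquad (\cK\phi)_s(\zeta)=\int_s^T\phi_t(L(t-s)\zeta)\,dt.
\]

We now define matrices $P(t),S(t)$ and extended forms $R_t,N_t$. Let $a_k=\max(T-kh,0)$, and suppose that $P$ and $R$ are known on $(a_k,T)$. For $k=0$ this asks nothing.

\medskip\noindent\textbf{Step A.} For $t\in[a_k,T]$, let $\cV_t$ be the vector space of solutions $v$ of \eqref{ode}--\eqref{con} on $[t,T]$ such that
\begin{equation}\label{V}
Z=PW_v\ \text{ a.e.},\qquad \|v\|_t^2:=|Y(t)|^2+\int_t^T\big[|v(r)|^2+R_r(W_v(r))\big]dr<\infty.
\end{equation}
The space $\cV_T$ consists of the pairs $(X,Y)=(\xi,H\xi)$. Call $t$ \emph{regular} if $v\mapsto X(t)$ is injective on $\cV_t$. In that case let $\cG_t$ be the inverse of this map on its range, and set
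\[
S(t)\xi=Y(t),\qquad N_t(\xi)=\|v\|_t^2\qquad\text{for }v=\cG_t\xi.
\]
If $t$ is not regular, make these definitions only for $\xi=0$, with $\cG_t0=0$. Put $N_t=+\infty$ wherever $\cG_t$ is undefined.

\medskip\noindent\textbf{Step B.} For $s\in[a_{k+1},T]$ we have $\bar s\ge a_k$. Put
\[
\rho_s(\zeta)=|\zeta|^2+N_{\bar s}(e^{A(\bar s-s)}\zeta),\qquad R=\sum_{j\ge0}\cK^j\rho.
\]
For $\zeta\in\dom R_s$ put $P(s)\zeta=\sum_{j\ge0}P_j(s)\zeta$, where
\begin{align*}
P_0(s)\zeta&=e^{D(\bar s-s)}S(\bar s)e^{A(\bar s-s)}\zeta+\int_s^{\bar s}e^{D(t-s)}Qe^{A(t-s)}\zeta\,dt,\\
P_{j+1}(s)\zeta&=\int_s^Te^{D(t-s)}\bar DP_j(t)L(t-s)\zeta\,dt.
\end{align*}

Linear maps defined on a subspace are extended by zero on its orthogonal complement. The next lemma shows that Step B makes sense, and measurability is checked in the Appendices. Neither step changes values defined earlier. After $\lceil T/h\rceil$ rounds and a last Step A, everything is defined on $[0,T]$, whatever the coefficients.

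\begin{lemma}\label{series}
For $\zeta\in\dom R_s$, the integrals and the series defining $P(s)\zeta$ converge absolutely, and
\begin{gather}
|P(s)\zeta|^2\le c\sum_{j\ge0}2^{-j}(\cK^j\rho)_s(\zeta)\le cR_s(\zeta),\label{Pbound}\\
P(s)\zeta=P_0(s)\zeta+\int_s^Te^{D(t-s)}\bar DP(t)L(t-s)\zeta\,dt.\label{Peq}
\end{gather}
\end{lemma}

\begin{proof}
Since $R=\rho+\cK R$, the function $t\mapsto R_t(L(t-s)\zeta)$ is integrable. In particular $L(t-s)\zeta\in\dom R_t$ for a.e.\ $t$. Since $|S(t)\xi|^2\le N_t(\xi)$, we have $|P_0(s)\zeta|^2\le c\rho_s(\zeta)$. Let $\mu=\max_{0\le r\le T}|e^{Dr}\bar D|$. Induction and the Cauchy--Schwarz inequality give
\[
|P_j(s)\zeta|^2\le c\,\frac{\mu^{2j}(T-s)^j}{j!}(\cK^j\rho)_s(\zeta).
\]
Hence $(\sum_j|P_j(s)\zeta|)^2\le ce^{2\mu^2T}\sum_j2^{-j}(\cK^j\rho)_s(\zeta)$. This proves \eqref{Pbound}, and \eqref{Peq} follows by dominated convergence.
\end{proof}

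For $\zeta\in\dom R_s$ define the \emph{response} $\cY_s\zeta=(X,Y,Z,U)$ on $[s,T]$ as follows. On $[\bar s,T]$ it equals $\cG_{\bar s}e^{A(\bar s-s)}\zeta$. On $[s,\bar s)$,
\begin{equation}\label{response}
\begin{gathered}
U=0,\qquad X(t)=e^{A(t-s)}\zeta,\qquad Z=P\bar AX,\\
Y(t)=e^{D(\bar s-t)}S(\bar s)X(\bar s)+\int_t^{\bar s}e^{D(r-t)}(\bar DZ+QX)(r)\,dr.
\end{gathered}
\end{equation}
By Lemma \ref{series}, the response is square integrable and has the properties in Lemma \ref{kernel}(b), with $X(s)=\zeta$ and $Y(s)=P(s)\zeta$. It satisfies $Z=PW_{\cY_s\zeta}$ on all of $(s,T)$.

The following energy identity explains the choice of $R$.

\begin{lemma}\label{energy}
Let $b\in[0,T)$, and let $g\in\LF$ be such that $g(t)$ is $\cF_{\max(b,t-h)}$-measurable for $t>b$. Let $z$ be the unique square integrable adapted solution of
\begin{equation}\label{volterra}
z(t)=g(t)+\int_b^tL(t-s)z(s)\,dw(s),\qquad b<t<T.
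\end{equation}
Then $E\int_b^T\rho_t(z(t))dt=E\int_b^TR_t(g(t))dt$. If this is finite, then $z(t)\in\dom R_t$ a.e.\ and $E\int_b^T|Pz|^2dt<\infty$.
\end{lemma}

\begin{proof}
Picard iteration gives existence and uniqueness, because $L$ is bounded. The stochastic integral runs over $(\max(b,t-h),t)$, so it is orthogonal to $g(t)$. The second moment matrices therefore satisfy
\[
\Sigma_z(t)=\Sigma_g(t)+\int_b^tL(t-s)\Sigma_z(s)L(t-s)'ds.
\]
The Neumann series for $\Sigma_z$ converges in $L^1$ and has nonnegative terms. Pairing it with a family $\phi$ and using Tonelli's theorem gives
\[
E\int_b^T\phi_t(z(t))dt=\sum_{i\ge0}E\int_b^T(\cK^i\phi)_t(g(t))dt.
\]
The choice $\phi=\rho$ proves the identity. The choice $\phi=\cK^j\rho$ gives
\begin{equation}\label{Kj}
E\int_b^T(\cK^j\rho)_t(z(t))dt\le E\int_b^TR_t(g(t))dt.
\end{equation}

Assume finiteness. For rational $\beta\in(b,T)$, $z$ solves \eqref{volterra} on $(\beta,T)$ with the free term $g_\beta(t)=g(t)+\int_b^\beta L(t-s)z(s)dw(s)$, which is $\cF_{\max(\beta,t-h)}$-measurable. The identity gives $E\int_\beta^TR_t(g_\beta(t))dt<\infty$. So for a.e.\ $t$ we have $g_\beta(t)\in\dom R_t$ a.s.\ for all rational $\beta\in(b,t)$. As $\beta\uparrow t$, $g_\beta(t)\to z(t)$ in mean square, and hence $z(t)\in\dom R_t$. Now \eqref{Pbound} and \eqref{Kj} give the last assertion.
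\end{proof}

The next lemma constructs solutions. It needs no regularity assumption.

\begin{lemma}\label{complete}
Let $g=\hat g\in\LF$ vanish on $(0,b)$, where $b\ge0$, and let $E\int_0^TR_t(g(t))dt<\infty$. Then there is $y=(x,p,q,u)\in\LF$, driven by
\[
(0,\ \bar Ax+\bar Fu+g,\ q+Pg),
\]
such that $E[y(t)|\cF_b]=0$.
\end{lemma}

\begin{proof}
Put $g_0=g$. Given $g_j=\hat g_j$ with $E\int_0^TR(g_j)dt<\infty$, let $z_j$ solve \eqref{volterra} on $(0,T)$ with free term $g_j$. Let $g_{j+1}$ have mean zero and kernel $1_{\{t>s+h\}}W_{\cY_sz_j(s)}(t)$. By the definition of $\rho$ and Lemma \ref{energy},
\[
E\int_0^T\!\!\int_{\bar s}^TR_t\big(W_{\cY_sz_j(s)}(t)\big)dt\,ds\le E\int_0^T\rho(z_j)ds=E\int_0^TR(g_j)dt.
\]
Since $R_t(\zeta)\ge|\zeta|^2$, the process $g_{j+1}=\hat g_{j+1}$ lies in $\LF$, and \eqref{iso} gives $E\int_0^TR(g_{j+1})dt<\infty$.

Both $g_j$ and $z_j$ vanish before time $b+jh$, so $z=\sum_jz_j$ is a finite sum. Thus $z(t)\in\dom R_t$, $E\int_0^T\rho(z)dt<\infty$ and $Pz\in\LF$. Also $Pg\in\LF$ by \eqref{Pbound}. Adding the equations for the $z_j$ shows that $z-g$ has mean zero and kernel $W_{\cY_sz(s)}$.

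Let $y$ have mean zero and kernel $y^s=\cY_sz(s)$. We check that this kernel is square integrable. Its $Z$-component is the kernel of $P(z-g)\in\LF$. The other components are controlled by $\rho_s(z(s))$ on $[\bar s,T]$, and then by \eqref{response} on $[s,\bar s]$.

Comparing means and kernels gives $\bar Ax+\bar Fu=z-g$ and $q=P(z-g)$. By Lemma \ref{kernel}, $y$ is driven by $(0,z,Pz)$, as required. Finally $y^s=0$ for $s<b$.
\end{proof}

In the other direction, the recursion controls every solution.

\begin{lemma}\label{structure}
Suppose that a.e.\ $t\in(h,T)$ is regular. Let $y$ solve \eqref{gen} and put $z=\bar Ax+\bar Fu$. Then
\[
E\int_0^T\big[\rho_t(z(t))+R_t(\hat z(t))\big]dt<\infty,\qquad q=Pz,\qquad y^s=\cY_sz(s).
\]
The same holds if $y$ is driven by $(x_0,z,q)$, where $z=\bar Ax+\bar Fu+\sigma$ and $\sigma\in L^2(0,T)$ is deterministic.
\end{lemma}

\begin{proof}
In both cases $z^s=\bar Ax^s+\bar Fu^s$. By Lemma \ref{kernel},
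\begin{equation}\label{short}
x^s(t)=e^{A(t-s)}z(s),\qquad z^s(t)=L(t-s)z(s)\qquad(s<t<\bar s).
\end{equation}
We show by induction on $k$ that $E\int_{a_k}^TR(\hat z)dt<\infty$ and that $q=Pz$ on $(a_k,T)$. For $k=0$ there is nothing to prove. Assume this for $k$ and put $b=a_{k+1}$.

For $s>b$ we have $\bar s\ge a_k$. Hence $q^s=Pz^s$ on $(\bar s,T)$, and \eqref{iso} gives
\[
E\int_b^T\!\!\int_{\bar s}^TR_t(z^s(t))\,dt\,ds\le E\int_{a_k}^TR_t(\hat z(t))dt<\infty.
\]
So for a.e.\ $(s,\omega)$ with $s>b$, the restriction of $y^s$ to $[\bar s,T]$ lies in $\cV_{\bar s}$. The time $\bar s$ is regular for a.e.\ $s$, since $T$ is always regular. Therefore
\begin{equation}\label{tail}
y^s|_{[\bar s,T]}=\cG_{\bar s}e^{A(\bar s-s)}z(s),
\end{equation}
and
\[
\rho_s(z(s))=|z(s)|^2+|p^s(\bar s)|^2+\int_{\bar s}^T\big[|y^s(t)|^2+R_t(z^s(t))\big]dt.
\]
By \eqref{ode}, $|p^s(\bar s)|^2\le c(|q(s)|^2+\int_s^T|y^s|^2dt)$. It follows that $E\int_b^T\rho(z)ds<\infty$.

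By \eqref{short}, $z$ solves \eqref{volterra} with $g(t)=E[z(t)|\cF_{\max(b,t-h)}]$. Lemma \ref{energy} now yields
\[
E\int_b^TR(\hat z)dt\le E\int_b^TR(g)dt<\infty.
\]
It also shows that $z(s)\in\dom R_s$, and that $f=1_{(b,T)}(q-Pz)$ lies in $\LF$.

Solve the equation for $p^s$ backward from $\bar s$, using \eqref{tail} and $p^s(s)=q(s)$. This gives $q(s)=P_0(s)z(s)+\int_s^{\bar s}e^{D(t-s)}\bar Dq^s(t)dt$. Subtracting \eqref{Peq}, we get
\[
f(s)=\int_s^{\bar s}e^{D(t-s)}\bar Df^s(t)\,dt,\qquad s>b.
\]
If $f=0$ on $(\beta,T)$ and $b\le\alpha<\beta\le T$, then
\[
E\int_\alpha^\beta|f|^2ds\le\mu^2(\beta-\alpha)E\int_\alpha^\beta\!\!\int_s^\beta|f^s(t)|^2dt\,ds\le\mu^2(\beta-\alpha)E\int_\alpha^\beta|f|^2dt.
\]
Start from $\beta=T$ and take steps with $\mu^2(\beta-\alpha)\le1/2$. We obtain $f=0$, which closes the induction. Finally, $q=Pz$, \eqref{short} and \eqref{tail} give $y^s=\cY_sz(s)$.
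\end{proof}

For $t<T$ define the gain
\[
\Gamma(t)\xi=\lim_{j\to\infty}j\int_t^{t+1/j}U(r)\,dr,\qquad (X,Y,Z,U)=\cG_t\xi,
\]
on the subspace of those $\xi\in\dom N_t$ for which the limit exists. We can now state the main result.

\begin{theorem}\label{main}
Let $h,T>0$, and let the matrices in \eqref{gen} be arbitrary.
\begin{itemize}
\item[(i)] If the non-regular times in $(h,T)$ have positive measure, then the solutions with $x_0=0$ form an infinite-dimensional space.
\item[(ii)] Otherwise, $y\mapsto Ey$ is a bijection from the solutions with initial value $x_0$ onto $\{v\in\cV_0:X(0)=x_0\}$.
\end{itemize}
Consequently \eqref{gen}, and in particular \eqref{FBSDE}, is uniquely solvable at $x_0$ if and only if
\begin{equation}\label{criterion}
\text{a.e.\ $t\in(h,T)$ is regular,}\qquad\text{$0$ is regular,}\qquad N_0(x_0)<\infty.
\end{equation}
In this case let $v=(X,Y,Z,U)=\cG_0x_0$, and let $z$ be the finite sum built from $g=W_v$ in the proof of Lemma \ref{complete}. The solution is
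\begin{equation}\label{formula}
y(t)=v(t)+\int_0^t[\cY_sz(s)](t)\,dw(s).
\end{equation}
It satisfies $q=P(\bar Ax+\bar Fu)$ on $(0,T)$, $u=U$ before time $h$, and
\begin{equation}\label{feedback}
\hat p(t)=S(t)\hat x(t),\qquad u(t)=\Gamma(t)\hat x(t)\qquad\text{for a.e.\ }t\in(h,T).
\end{equation}
\end{theorem}

\begin{proof}
(i) Choose $\alpha>0$ and $0<\varepsilon<\min(\alpha,h/2)$ such that
\[
\mathcal I=\{s\in(\alpha,\alpha+\varepsilon):\ s+h<T,\ s+h\text{ is not regular}\}
\]
has positive measure. As shown in the Appendices, we can choose $v_s=(X_s,Y_s,Z_s,U_s)\in\cV_{s+h}$, measurably in $s\in\mathcal I$, with $X_s(s+h)=0$ and $\|v_s\|_{s+h}=1$. Extend $v_s$ to $[s,s+h)$ by
\[
X_s=0,\quad Z_s=0,\quad U_s=0,\quad Y_s(t)=e^{D(s+h-t)}Y_s(s+h).
\]

For a scalar $\theta\in L^2(\mathcal I)$, put $Z_*(s)=\theta(s)Y_s(s)$ on $\mathcal I$ and $Z_*=0$ elsewhere. Impose the $n$ linear conditions $\int e^{Ds}\bar DZ_*(s)ds=0$. They leave an infinite-dimensional space of functions $\theta$. They also ensure that $Y_*(t)=\int_t^Te^{D(r-t)}\bar DZ_*(r)dr$ vanishes outside $(\alpha,\alpha+\varepsilon)$. Put $v_*=(0,Y_*,Z_*,0)$, $\eta=w(\alpha)-w(\alpha-\varepsilon)$ and
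\[
y_*(t)=\eta\,v_*(t)+\eta\int_{\mathcal I\cap(0,t)}\theta(s)v_s(t)\,dw(s).
\]
Then $y_*=(x_*,p_*,q_*,u_*)\in\LF$ has mean zero. Its kernel is $v_*$ for $s\in(\alpha-\varepsilon,\alpha)$, is $\eta\theta(s)v_s$ for $s\in\mathcal I$, and is zero otherwise. In the first case the kernel vanishes after time $s+h$, because $2\varepsilon<h$. By Lemma \ref{kernel}, $y_*$ is driven by $(0,0,\eta Z_*)$.

Let $g=\bar Ax_*+\bar Fu_*$. Its kernel is $1_{\mathcal I}(s)1_{\{t>s+h\}}\eta\theta(s)W_{v_s}(t)$. Hence $g=\hat g$, $g$ vanishes before $b=\alpha+h$, and $E\int_0^TR(g)dt\le\varepsilon\|\theta\|_{L^2}^2$. Moreover $\eta Z_*=q_*-Pg$.

Let $y$ be given by Lemma \ref{complete}. Then $y_*+y$ solves \eqref{gen} with $x_0=0$, and its conditional expectation given $\cF_b$ is $y_*$. The map $\theta\mapsto y_*$ is linear and injective, so (i) follows.

(ii) Let $y$ be a solution and $z=\bar Ax+\bar Fu$. Lemma \ref{structure} gives $Eq=PEz$ and $\int R(Ez)dt\le E\int R(\hat z)dt<\infty$. Together with Lemma \ref{kernel}(a), this shows $Ey\in\cV_0$.

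For injectivity, by linearity we may suppose $Ey=0$. Assume $z=0$ before time $jh$, which is trivial for $j=0$. Then $y^s=\cY_sz(s)=0$ for $s<jh$, so $\hat z=0$ before time $(j+1)h$. By \eqref{short}, $z$ solves \eqref{volterra} with $b=0$ and $g=\hat z$. Hence $z=0$ before time $(j+1)h$. By induction $z=0$, and so $y=0$.

For surjectivity, take $v\in\cV_0$ with $X(0)=x_0$. As a process, $v$ is driven by $(x_0,0,0)$. Add to it the process of Lemma \ref{complete} for $g=W_v$ and $b=0$. Since $Pg=Z$, the sum solves \eqref{gen}, and its mean is $v$.

Parts (i) and (ii) give \eqref{criterion}, and the last construction gives \eqref{formula}. The formula for $q$ is in Lemma \ref{structure}, and $u=\hat u$ is deterministic before time $h$.

It remains to prove \eqref{feedback}. An element of $\cV_{t_0}$ restricts to an element of $\cV_t$ for $t>t_0$. So it satisfies $Y(t)=S(t)X(t)$ and $U(t)=\Gamma(t)X(t)$ at each regular $t\in(t_0,T)$ that is a Lebesgue point of $U$. Apply this to $Ey$ and to $y^s|_{[\bar s,T]}$, which are the mean and the kernel of $\hat y$. Fubini's theorem gives \eqref{feedback}.
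\end{proof}

\begin{remark}
Criterion \eqref{criterion} is deterministic, but in general it is not algebraic: Step A is a linear differential-algebraic equation that may have singular points. In case (i), each $x_0$ has either no solution or infinitely many, and we do not decide which.
\end{remark}

\begin{remark}
Several delays $h=h_1\le\dots\le h_l$ can be allowed. Let $u=(u_1,\dots,u_l)$ with $u_i(t)$ measurable for $\cF_{t-h_i}$, and impose $E[G_0^iu(t)+G_1^ip(t)+G_2^iq(t)|\cF_{t-h_i}]=0$ for each $i$. In Lemma \ref{kernel}(b) we then have $U_i=0$ before time $s+h_i$, and the $i$th constraint after that time. Use these conditions instead of \eqref{con} to define $\cV_{s+h}$, and use all the constraints on $[0,T]$ to define $\cV_0$. Apart from \eqref{feedback}, the proofs above only compare the kernel at $s$ with $\cV_{\bar s}$ and the mean with $\cV_0$. So (i), (ii), \eqref{criterion} and \eqref{formula} hold unchanged.
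\end{remark}

\section{Riccati Equations and Singular Times}

We now specialize to \eqref{FBSDE}. Here $U=(Y,Z)$, and the equations of Step A are
\begin{equation}\label{dae}
\dot X=AX+BY+CZ,\quad -\dot Y=DY+\bar DZ+QX,\quad \Delta Z=P(\bar AX+\bar BY),
\end{equation}
where $\Delta=I-P\bar C$, together with $Y(T)=HX(T)$. Note that $\det\Delta=\det(I-\bar CP)$. Solutions of \eqref{dae} are always required to have $Z\in L^2$. Substituting $Y=SX$ and $Z=KX$ leads to the Riccati equations
\begin{equation}\label{ric}
\begin{gathered}
-\dot S=DS+SA+Q+SBS+(SC+\bar D)K,\qquad S(T)=H,\\
\Delta K=P(\bar A+\bar BS),\\
P(t)=e^{D(\bar t-t)}S(\bar t)e^{A(\bar t-t)}+\int_t^{\bar t}e^{D(r-t)}\big[Q+\bar DP(r)\bar A\big]e^{A(r-t)}dr.
\end{gathered}
\end{equation}
A \emph{bounded solution on $[t_*,T]$} has $S$ absolutely continuous and $K$ bounded and measurable on this interval. The last equation then determines a continuous $P$ on $[\max(t_*-h,0),T]$. Lemma \ref{identify} below justifies reusing the letters $P$ and $S$.

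By a \emph{zero} we mean a zero of $\det\Delta$. A zero $\tau$ is \emph{simple} if $0<\tau<T$, $P$ has a Lipschitz derivative near $\tau$, and $\frac{d}{dt}\det\Delta(\tau)\ne0$. At a simple zero put $\Xi=\lim_{t\to\tau}(t-\tau)\Delta(t)^{-1}$, which has rank one, and define
\begin{gather*}
\lambda(\tau)=\tr\big[\Xi P(\tau)(\bar AC-\bar B\bar D)\big],\\
\cN_\tau=\{(X,Y)\in\R^{2n}:\Xi P(\tau)(\bar AX+\bar BY)=0\}.
\end{gather*}
The following lemma is proved in the Appendices.

\begin{lemma}\label{local}
Let $\tau$ be a simple zero. Consider \eqref{dae} on $[\tau,\tau+\varepsilon]$, or on $[\tau-\varepsilon,\tau]$, with $\varepsilon$ small. Every solution has $(X,Y)(\tau)\in\cN_\tau$. If $\lambda(\tau)\le1/2$, each value in $\cN_\tau$ is taken by exactly one solution, and its $Z$ is bounded. If $\lambda(\tau)>1/2$, then $\dim\cN_\tau=2n-1$, and the solutions taking a given value in $\cN_\tau$ form an affine line.
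\end{lemma}

\begin{lemma}\label{identify}
(a) Let \eqref{ric} have a bounded solution on $[t_*,T]$, and let all zeros in $[t_*,T]$ be simple with $\lambda\le1/2$. Then each $t\in[t_*,T]$ is regular, and
\[
\cV_t=\{(X,SX,KX):\dot X=(A+BS+CK)X\}.
\]
The matrices $S$ and $P$ agree with those of Section 3 on $[t_*,T]$ and $[\max(t_*-h,0),T]$, respectively. On the latter interval $R_t(\zeta)\le c|\zeta|^2$.

(b) Let $\tau>h$ be a simple zero with $\lambda(\tau)>1/2$, and let the hypothesis of (a) hold for all $t_*\in(\tau,T]$. Then case (i) of Theorem \ref{main} occurs.
\end{lemma}

\begin{proof}
(a) We follow the steps of the recursion. Suppose that $t\ge t_*$, and that on $(t,T)$ the two matrices $P$ agree and $R$ is bounded. Then $\cV_t$ consists of all solutions of \eqref{dae} with $Y(T)=HX(T)$. By \eqref{ric} it contains the stated $n$-dimensional family. Away from the zeros, \eqref{dae} is an ordinary linear differential equation, and Lemma \ref{local} gives uniqueness across each zero. So an element of $\cV_t$ is determined by $X(T)$, and the family is all of $\cV_t$.

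This identifies $S(t)$ and bounds $N_t$ uniformly. In Step B, $\rho$ and $R$ are then bounded on the next interval. There \eqref{Peq} is the last equation of \eqref{ric}, which has only one bounded solution. This closes the induction.

(b) By (a), the two matrices $P$ agree and $R$ is bounded on $[\tau-h/2,T]$. By Lemma \ref{local}, the solutions on $[\tau,\tau+\varepsilon]$ form a space of dimension $(2n-1)+1=2n$. They therefore include every solution of the ordinary equation on $(\tau,\tau+\varepsilon]$. So each element of the $n$-dimensional space $\cV_{\tau+\varepsilon}$ extends to $[\tau,T]$, and then extends to the left of $\tau$ with one free parameter. Hence $\dim\cV_t=n+1$ for all $t<\tau$ close to $\tau$, and these times are not regular.
\end{proof}

Suppose that $T>h$ and that the zeros in $[0,h]$ are simple and different from $h$. Cut $[0,h]$, at points that are not zeros, into finitely many intervals with at most one zero each. By Lemma \ref{local}, the solutions of \eqref{dae} on such an interval form a space of dimension $2n$ if there is no zero, $\dim\cN_\tau$ if $\lambda(\tau)\le1/2$, and $2n+1$ if $\lambda(\tau)>1/2$. Choose bases of these spaces. The conditions $X(0)=x_0$, continuity of $(X,Y)$ at the cuts, and $Y(h)=S(h)X(h)$ become a finite linear system for the coordinates $\gamma$:
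\begin{equation}\label{Theta}
\Theta\gamma=(x_0,0).
\end{equation}

For the converse statement we use the following condition.
\begin{itemize}
\item[(N)] $\bar A$ is invertible. The matrices $\bar A_r=e^{-Ar}\bar Ae^{Ar}$, $r\in\R$, have no common invariant subspace except $\{0\}$ and $\R^n$. The only solution of $\dot X=AX+BY$, $-\dot Y=DY+QX$ with $\bar AX+\bar BY\equiv0$ is zero.
\end{itemize}
Condition (N) holds for almost every choice of the matrices. Its last part is a Kalman rank condition, satisfied when $\bar A=B=I$ and $\bar B=0$. Its second part holds if $\bar A$ and $\bar AA-A\bar A$ generate the full matrix algebra. This is also a rank condition, satisfied when $\bar A$ is diagonal with distinct entries and $A$ has no zero entry.

\begin{theorem}\label{riccati}
Let $T>h$.

(a) Suppose that \eqref{ric} has a bounded solution on $[h,T]$, and that all zeros in $[0,T]$ are simple and different from $h$. Then \eqref{FBSDE} is uniquely solvable at $x_0$ if and only if $\lambda(\tau)\le1/2$ at every zero $\tau\in(h,T)$ and \eqref{Theta} has exactly one solution.

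(b) Suppose that (N) holds and that \eqref{FBSDE} is uniquely solvable at some $x_0\ne0$. Let $\tau$ be the infimum of those $t_*\in(h,T]$ for which \eqref{ric} has a bounded solution on $[t_*,T]$ with only simple zeros there, and let $\tau=T$ if there is no such $t_*$. Then either $\tau=h$, or $\tau$ is a zero that is not simple. In particular, if $\bar C=0$, the Riccati solution exists on all of $(h,T]$.
\end{theorem}

\begin{proof}
(a) If some zero in $(h,T)$ has $\lambda>1/2$, apply Lemma \ref{identify}(b) to the largest such zero. Otherwise Lemma \ref{identify}(a) applies with $t_*=h$. Then all times in $[h,T]$ are regular and $R$ is bounded on $[0,T]$. The elements of $\cV_0$ with $X(0)=x_0$ therefore correspond one to one to the solutions of \eqref{Theta}. Now use Theorem \ref{main}(ii).

(b) Let $y$ be the solution, $z=\bar Ax+\bar B\hat p+\bar C\hat q$, and $\Sigma(t)=Ez(t)z(t)'$. By Theorem \ref{main}, Lemma \ref{structure} applies.

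First, $z$ does not vanish identically on any interval $(0,\delta)$. Otherwise $q=Pz=0$ there, and the last part of (N), applied to $(Ex,Ep)$, would give $x_0=0$.

Second, we bound $\Sigma$ from below. The function
\[
V(t)=\int_{\max(t-h,0)}^te^{A(t-s)}\Sigma(s)e^{A'(t-s)}ds
\]
is continuous, and $\Sigma\ge\bar AV\bar A'$ a.e.\ by \eqref{short}. For $\tilde\Sigma(s)=e^{-As}\Sigma(s)e^{-A's}$ this reads $\tilde\Sigma(r)\ge\int_0^r\bar A_r\tilde\Sigma(s)\bar A_r'ds$ on $(0,h)$. Suppose $0<t\le h$ and $V(t)\nu=0$. Iterating the inequality gives
\[
\nu'e^{At}\bar A_{r_j}\cdots\bar A_{r_1}\tilde\Sigma(s)=0
\]
for all $j\ge0$ and a.e.\ $0<s<r_1<\dots<r_j<t$. Fix $s$ outside the exceptional null sets with $\tilde\Sigma(s)\ne0$. By analyticity the identity holds for all real $r_1,\dots,r_j$. The ranges of the matrices $\bar A_{r_j}\cdots\bar A_{r_1}\tilde\Sigma(s)$ span a nonzero subspace invariant under every $\bar A_r$. By (N) this subspace is $\R^n$, so $\nu=0$.

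Thus $V>0$ on $(0,h]$. If $V>0$ on $(0,\beta)$, then $\Sigma>0$ a.e.\ there, and so $V(t)>0$ for $0<t<\beta+h$, $t\le T$. Hence $V>0$ on $(0,T]$. On each interval $(\delta,T)$, $\Sigma$ is therefore bounded below by a positive multiple of $I$. Since $\int_0^T\langle\rho_s,\Sigma(s)\rangle ds<\infty$, the objects of Section 3 satisfy
\begin{equation}\label{SL2}
\int_{h+\delta}^T|S(t)|^2dt\le\int_{h+\delta}^T\langle N_t,I\rangle\,dt<\infty\qquad(0<\delta<T-h).
\end{equation}
In particular $\dim\cV_t=n$ for a.e.\ $t\in(h,T)$.

Third, suppose that $\tau>h$ and that $\tau$ is either not a zero or a simple zero. By Lemma \ref{identify}, the bounded solutions in the definition of $\tau$ have $\lambda\le1/2$ at their zeros, and they agree with the objects of Section 3. The same lemma gives $\lambda(\tau)\le1/2$ if $\tau$ is a zero, and shows that $P$ is continuous on $[\tau-h/2,T]$.

Choose $t_0$ with $\max(h,\tau-h/2)<t_0<\tau$, with $\dim\cV_{t_0}=n$, and with no zero in $[t_0,\tau)$. Arrange a basis of $\cV_{t_0}$ into square matrices $\mathbf X,\mathbf Y,\mathbf Z$. By Lemma \ref{local}, $\mathbf Z$ is bounded, so $\mathbf X$ is Lipschitz. By uniqueness across the zeros, $\mathbf X(t)$ and $\mathbf Y(t)$ have no common nonzero null vector at any $t\in[t_0,T]$.

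Suppose $\mathbf X(t_1)\nu=0$ with $\nu\neq0$. Then $\mathbf Y(t_1)\nu\ne0$. Since $\mathbf Y=S\mathbf X$ a.e., $|S(t)|$ is at least a positive multiple of $|t-t_1|^{-1}$ for a.e.\ $t\in[t_0,T]$ near $t_1$. This contradicts \eqref{SL2}. So $\mathbf X$ is invertible on $[t_0,T]$. Then $S=\mathbf Y\mathbf X^{-1}$ and $K=\mathbf Z\mathbf X^{-1}$ extend the bounded solution to $[t_0,T]$, which contradicts the definition of $\tau$.
\end{proof}

\begin{remark}
We recover the theorem of \cite{MXZ} as follows. Let \eqref{ric} have a bounded solution on $[0,T]$ without zeros. Lemma \ref{identify}(a) and Theorem \ref{main} give unique solvability at every $x_0$. Here $K=P(I-\bar CP)^{-1}(\bar A+\bar BS)$. Put
\[
P(r,r)=-(SB+\bar DP\bar B)S-(SC+\bar DP\bar C)K\quad(r<T),
\]
put $P(r,r)=0$ for $r\ge T$, and let $P(t,r)=e^{D(r-t)}P(r,r)e^{A(r-t)}$. Then $-\dot S=DS+SA+Q+\bar DP\bar A-P(t,t)$. By variation of constants, \eqref{response} becomes $Y(t)=[S(t)+\int_t^{s+h}P(t,r)dr]X(t)$. Taking $s=t$, and then comparing means and kernels, we obtain on all of $[0,T]$
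\begin{gather*}
S(t)=P(t)-\int_t^{t+h}P(t,r)dr,\qquad -\dot P=DP+PA+\bar DP\bar A+Q-P(t,t+h),\\
p(t)=P(t)x(t)-\int_t^{t+h}P(t,r)E[x(t)|\cF_{r-h}]\,dr.
\end{gather*}
These are the formulas of \cite{MXZ}, with one correction. In their (3.23), the factor $(I-\bar CP)^{-1}$ stands to the left of $SC+\bar DP\bar C$. It belongs inside $K$, and this matters when the matrices do not commute.
\end{remark}

\begin{example}[the threshold $1/2$]
Let $n=1$, $h=1$, $T=2$, and consider
\[
dx=(-\hat p+C\hat q)dt+(x-\hat p+\tfrac23\hat q)dw,\quad dp=-x\,dt+q\,dw,\quad p(2)=x(2).
\]
For every $C$, \eqref{ric} has the solution $S=1$, $K=0$, $P(t)=\min(2,3-t)$. The only zero is $\tau=3/2$, and $\lambda=9C/4$. On $[0,1]$, the solutions of \eqref{dae} with $Y(1)=X(1)$ are the multiples of $(e^{-t},e^{-t},0)$. So \eqref{Theta} has exactly one solution. Hence $x=p=e^{-t}x_0$, $q=0$ is the only solution if $C\le2/9$. If $C>2/9$, the solutions form an infinite-dimensional affine space, although the same $S,K,P$ still solve \eqref{ric}.
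\end{example}

\begin{example}[unique solvability without well-posedness]\label{ex2}
Let $n=1$, $h=1$, $T=11/10$, and consider
\[
dx=-30\hat q\,dt+(x+\hat q)dw,\quad dp=-3x\,dt+q\,dw,\quad p(T)=-x(T).
\]
On $[1/10,T]$ we have $P(t)=-1+3(T-t)$. On $[1,T]$ this gives $K=P/(1-P)\in[-1/2,-2/5]$ and $\dot S=30KS-3$, $S(T)=-1$. Whenever $S\le-1$ we have $\dot S\ge9|S|$. So $S$ increases on $[1,T]$, and $S(1)\le-e^{9/10}<-2$. On $[0,1/10]$ we have $P(t)=S(t+1)+3$.

There are thus exactly two zeros, $\tau_1\in(0,1/10)$ and $\tau_2=13/30$. At each of them $\lambda=30/\dot P$. Since $0<\dot P(\tau_1)\le27$ and $\dot P(\tau_2)=-3$, we have $\lambda(\tau_1)>1$ and $\lambda(\tau_2)=-10$. With one cut between the zeros, \eqref{Theta} has $3+1$ unknowns and $4$ equations.

Let $x_0=0$. Away from the zeros, $\dot X=-30PX/(1-P)$, so $X=0$ on $[0,\tau_1]$. On either side of $\tau_2$, a nonzero solution grows like $|t-\tau_2|^{-10}$. Hence $X=0$ on $[0,1]$, and then $Y=Z=0$. So $\Theta$ is invertible, and the equation is uniquely solvable at every $x_0$.

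This persists when all ten coefficients in \eqref{FBSDE} are slightly changed. Indeed, on each of $[0,1/10]$ and $[1/10,T]$, $P$ is jointly smooth in $t$ and the coefficients. So the two zeros stay simple, no new zero appears, and the exponents stay on their sides of $1/2$. The series in the proof of Lemma \ref{local} converge uniformly for nearby coefficients, and their terms depend continuously on them. They give bases for which $\Theta$ varies continuously.

None of these equations is well posed. Add $\sigma(t)dw$ to the forward equation, where $\sigma=1_{(\tau_2,T]}$. By Lemma \ref{structure}, a solution would satisfy
\[
\Delta\,Eq=P(\bar AEx+\bar BEp+\sigma).
\]
The right side jumps at $\tau_2$, where $\Delta$ has a simple zero. This is impossible with $Eq\in L^2$.
\end{example}

\section{Application to Optimal Control with Delayed Information}

Consider the problem of minimizing
\[
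J_T(x_0;u)=E\Big[\int_0^T(x'Qx+u'G_0u)dt+x(T)'Hx(T)\Big]
\]
over $u=\hat u\in\LF$, subject to the forward equation of \eqref{gen}. The weights $Q,G_0,H$ are symmetric and positive semi-definite. Corollary 4.1 of \cite{MXZ} gives a sufficient condition for unique solvability, which requires $G_0+\bar F'P(t)\bar F>0$. Theorem \ref{main} gives an exact condition with no invertibility requirement.

\begin{coro}
Run the recursion of Section 3 with $D=A'$, $\bar D=\bar A'$, $G_1=F'$ and $G_2=\bar F'$. The problem has exactly one optimal control at $x_0$ if and only if \eqref{criterion} holds. In that case the optimal cost is $x_0'S(0)x_0$. Before time $h$ the optimal control is the $U$-component of $\cG_0x_0$, and for a.e.\ $t\in(h,T)$,
\[
u(t)=\Gamma(t)\Big[e^{Ah}x(t-h)+\int_{t-h}^te^{A(t-r)}Fu(r)\,dr\Big].
\]
\end{coro}

\begin{proof}
An admissible $u$ determines $(x,p,q)$ uniquely through the first two lines of \eqref{gen}. For admissible $\tilde u$, It\^o's formula gives
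\[
J_T(x_0;u+\tilde u)=J_T(x_0;u)+2E\int_0^T\tilde u'(G_0u+F'\hat p+\bar F'\hat q)dt+J_T(0;\tilde u).
\]
The last term is a nonnegative quadratic form in $\tilde u$. So $u$ is optimal if and only if $(x,p,q,u)$ solves \eqref{gen}, and Theorem \ref{main} applies. The bracket in the statement equals $\hat x(t)$, because $u(r)$ is $\cF_{t-h}$-measurable for $r\le t$. It\^o's formula for $x'p$ gives the optimal cost $x_0'p(0)=x_0'S(0)x_0$.
\end{proof}

\section{Conclusions}

For linear D-FBSDEs with constant coefficients and a positive delay, unique solvability at a given initial value is equivalent to the deterministic condition \eqref{criterion}, and the solution is then \eqref{formula}. Invertibility of $I-\bar CP(t)$ is not necessary. In the setting of Theorem \ref{riccati}(a), the zeros after time $h$ are compatible with uniqueness exactly when their exponents are at most $1/2$. Zeros before time $h$ can compensate each other, which produces an open set of uniquely solvable equations that are not well posed.

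\section{Appendices}

\subsection*{A. Measurability}

We use the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}. Let $\mathcal X$ be a Polish space, and take a subset of $[0,T]\times\mathcal X$ that belongs to the product of the Lebesgue and Borel $\sigma$-fields. Then its projection on $[0,T]$ is Lebesgue measurable, and the set has a measurable selection over this projection. If $\mathcal X$ is a Hilbert space and the sections are subspaces of dimension at most $n$, then $n$ successive selections give a measurable orthonormal basis, padded with zeros.

In Step A, encode $v\in\cV_t$ by $(X(T),Z,U)\in\mathcal X=\R^n\times L^2(0,T;\R^{n+m})$, with $Z$ and $U$ zero before $t$. By \eqref{ode}, $X$ and $Y$ depend continuously on these data. The equalities in \eqref{con} and \eqref{V} define a closed subset of $[a_k,T]\times\mathcal X$, as one sees along a.e.\ convergent subsequences. By Fatou's lemma, $\|v\|_t^2$ is jointly lower semicontinuous. So the graph of $t\mapsto\cV_t$ is Borel.

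Its part where $X(t)=0$ and $\|v\|_t=1$ projects onto the non-regular times. These therefore form a measurable set, and the selection used in Theorem \ref{main}(i) exists. On the regular times $\dim\cV_t\le n$, and a measurable basis shows that $\cG_t$, $S(t)$ and $N_t$ are measurable. The same then holds for $\rho$ and $R$. Measurable bases of $\dom R_t$ and of the domain of $\Gamma(t)$ show that $P$ and $\Gamma$ are measurable matrices.

\subsection*{B. Proof of Lemma \ref{local}}

Translate time so that $\tau=0$. The matrix $\Delta(0)$ has rank $n-1$, because its determinant has nonzero derivative. Gaussian elimination gives invertible Lipschitz matrices $\Lambda_1,\Lambda_2$ near $0$ with $\Lambda_1\Delta\Lambda_2=\mathrm{diag}(t,I_{n-1})$. Thus $\Xi=\Lambda_2(0)e_1e_1'\Lambda_1(0)$.

Let $\zeta$ be the first component of $\Lambda_2^{-1}Z$. By \eqref{dae}, the other components are linear in $(X,Y)$ with Lipschitz coefficients. Substitute them into the differential equations. Then write $(X,Y)=\Psi\xi$, where $\Psi$ is the fundamental matrix of the terms without $\zeta$ and $\Psi(0)=I$. System \eqref{dae} becomes
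\[
\dot\xi=\mathsf a(t)\zeta,\qquad t\zeta=\mathsf b(t)'\xi,
\]
with Lipschitz vectors $\mathsf a,\mathsf b$ such that
\[
\mathsf a(0)=\begin{bmatrix}C\\-\bar D\end{bmatrix}\Lambda_2(0)e_1,\qquad \mathsf b(0)'=e_1'\Lambda_1(0)P(\tau)[\bar A\ \ \bar B].
\]
Hence $\mathsf b(0)'\mathsf a(0)=\lambda$ and $\cN_\tau=\mathsf b(0)^\perp$. Reversing time changes the signs of both $\mathsf a$ and $\mathsf b$, so it suffices to work on $[0,\varepsilon]$.

Let $(\mathsf H\zeta)(t)=t^{-1}\int_0^t\zeta\,dr$. The system is equivalent to
\begin{equation}\label{hardy}
(I-\lambda\mathsf H-\mathsf M)\zeta=f,\qquad f(t)=\frac{\mathsf b(t)'\xi(0)}{t},
\end{equation}
where $(\mathsf M\zeta)(t)=\int_0^tt^{-1}[\mathsf b(t)'\mathsf a(r)-\lambda]\zeta(r)dr$. The integral kernel of $\mathsf M$ is bounded. So $\mathsf M$ maps $L^2$ into $L^\infty$, and it has norm $O(\varepsilon)$ on each of these spaces. By Hardy's inequality, $\mathsf H$ is bounded on $L^2$. Thus $\zeta\in L^2$ forces $f\in L^2$, that is, $\xi(0)\in\cN_\tau$. In that case $f$ is bounded.

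If $(I-\lambda\mathsf H)\zeta=0$, then $\int_0^t\zeta\,dr$ is a multiple of $t^\lambda$. So the null space of $I-\lambda\mathsf H$ in $L^2$ is trivial for $\lambda\le1/2$, and is spanned by $t^{\lambda-1}$ for $\lambda>1/2$.

Let $\lambda\le1/2$. On $L^\infty$, the operator $I-\lambda\mathsf H$ has the inverse
\[
(\mathsf Rf)(t)=f(t)+\lambda t^{\lambda-1}\int_0^tr^{-\lambda}f(r)dr,
\]
of norm at most $1+|\lambda|/(1-\lambda)\le2$. If $\zeta\in L^2$ solves \eqref{hardy}, then $f+\mathsf M\zeta$ is bounded. Injectivity on $L^2$ gives $\zeta=\mathsf R(f+\mathsf M\zeta)\in L^\infty$. For small $\varepsilon$, this equation has exactly one bounded solution, namely $\sum_j(\mathsf R\mathsf M)^j\mathsf Rf$.

Let $\lambda>1/2$. Then $\mathsf b(0)\neq0$, so $\dim\cN_\tau=2n-1$. On $L^2$, the operator $I-\lambda\mathsf H$ has the right inverse
\[
(\mathsf Rf)(t)=f(t)-\lambda t^{\lambda-1}\int_t^\varepsilon r^{-\lambda}f(r)dr.
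\]
By the weighted Hardy inequality, its norm is at most $1+\lambda/(\lambda-1/2)$. For small $\varepsilon$, the solutions of \eqref{hardy} are therefore exactly
\[
\zeta=\sum_{j\ge0}(\mathsf R\mathsf M)^j(\mathsf Rf+\gamma t^{\lambda-1}),\qquad\gamma\in\R.
\]
They form an affine line. \qed

\end{document}
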